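# A Short Proof of Subspace Detection for Selective Sampling, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

**Outline.** Theorem 1 of Matsushima and Brbić [1] asserts that their algorithm S⁵C has the subspace detection property after $2dL+2L^2\log(2L/\delta)$ iterations. Read literally, that statement is false, so we cannot prove it as printed. We give a short proof of a corrected statement with the same conclusion, the same range of $\lambda$ and the same probability, and with $4L$ in place of $2L^2$. It uses the selection rule and the coherence bound that appear in the proof in [1], and it assumes $d\ge2$ and $N\ge 2dL$. Section A fixes the algorithm and the definitions. Section B contains the proof. Section C shows that Theorem 2 of [1], on random data, fails for every selection rule. Section D recovers the result of [1] for random subsamples. Section E shows that none of our corrections can be dropped, and proves what remains true for the printed pseudocode.

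## Section A: S⁵C algorithm

### Pseudocode

The data are unit vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^M$. Their indices are split into $L\ge2$ classes $S_1,\dots,S_L$ of size $n=N/L\ge d$. The points of class $\ell$ lie in a $d$-dimensional subspace $\mathcal S_\ell$, and $\ell(i)$ is the class of $i$. Given $\lambda>0$ and a set $S\subset[N]$ of selected indices, the representation of $\mathbf x_i$ is any solution of

$$\min_{\mathbf c}\ \frac12\Big\|\mathbf x_i-\sum_jc_j\mathbf x_j\Big\|^2+\lambda\|\mathbf c\|_1,\qquad c_j=0\ \text{ for } j\notin S\setminus\{i\}.\tag{1}$$

Its residual is $\mathbf r=\mathbf x_i-\sum_jc_j\mathbf x_j$. As in the analysis in [1], the batch size is one.

**Algorithm 1** Representation learning

```
1: S ← ∅
2: for t = 1, …, T do
3:     draw i uniformly from [N], independently of the past
4:     compute the residual r of (1)
5:     choose any j ∈ [N] maximizing |⟨x_j, r⟩|
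6:     if |⟨x_j, r⟩| > λ then S ← S ∪ {j}
7: return C, whose i-th column solves (1), for every i ∈ [N]
```

Line 5 is the unrestricted maximization displayed in the proof of [1, Lemma 2]. The pseudocode in [1] differs in that it never adds the index $i$ just drawn. We call the version with $j\in[N]\setminus\{i\}$ in line 5 the *printed rule*.

### Definitions

The output has the *subspace detection property* (SDP) if, for every $i$, column $i$ of $\mathbf C$ is nonzero and is supported in $S_{\ell(i)}$. See also [3, Definition 1].

The *persistent inradius* $\check r$ is the least inradius, within $\mathcal S_\ell$, of $\operatorname{conv}\{\pm\mathbf x_j:j\in J\}$, over all $\ell$ and all $J\subset S_\ell$ with $|J|\ge d$. For such $J$,

$$\max_{j\in J}|\langle\mathbf x_j,\mathbf v\rangle|\ge\check r\,\|\mathbf v\|\qquad(\mathbf v\in\mathcal S_\ell).\tag{2}$$

We have $\check r\le1$, and $\check r>0$ exactly when every $d$ points of a class are linearly independent.

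We take the *coherence* $\mu$ to be the least constant such that

$$|\langle\mathbf x_j,\mathbf v\rangle|\le\mu\|\mathbf v\|\qquad(\ell\in[L],\ \mathbf v\in\mathcal S_\ell,\ j\notin S_\ell).\tag{3}$$

This is the property of $\mu$ invoked in [1, (10)].

### The residual as a projection

The optimality conditions for (1) say that $\mathbf r$ lies in

$$P=\{\mathbf v:\ |\langle\mathbf x_j,\mathbf v\rangle|\le\lambda\ \text{ for all }j\in S\setminus\{i\}\}$$

and that $\langle\mathbf x_j,\mathbf r\rangle=\lambda\operatorname{sign}c_j$ whenever $c_j\ne0$. For $\mathbf v\in P$ they give

$$\langle\mathbf x_i-\mathbf r,\mathbf v-\mathbf r\rangle=\sum_j\big(c_j\langle\mathbf x_j,\mathbf v\rangle-\lambda|c_j|\big)\le0 .$$

Hence *$\mathbf r$ is the point of $P$ closest to $\mathbf x_i$*, a standard fact [4, Lemma 3]. Comparing the objective at $\mathbf c$ and at $\mathbf 0$ also gives

$$\|\mathbf r\|^2+2\lambda\|\mathbf c\|_1\le1.\tag{4}$$

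In particular, $\mathbf c=\mathbf 0$ if and only if $\mathbf x_i\in P$.

## Section B: Deterministic data model

**Theorem 1.** *Let $d\ge2$, $N\ge2dL$ and $0<\delta<1$. If*

$$0<\mu\le\lambda<\check r,\qquad T\ge2dL+4L\log(2L/\delta),\tag{5}$$

*then the output of Algorithm 1 has SDP with probability at least $1-\delta$.*

Since $L\ge2$, every $T$ allowed in [1] satisfies (5). The condition $N\ge2dL$ is automatic when $T\le N$. The proof of [1, Lemma 3] presupposes $T\le N$, since it counts the $T$ draws as distinct points.

The only earlier argument we know is that of [1]. It tracks the span of the selected points and estimates residual correlations through facets of their symmetrized hull. We replace that part by one comparison of distances, and then only count points.

There are three lemmas. Lemma 1 reproves [1, Lemma 1], a dual-certificate argument in the manner of [2, 3], and extends it to all minimizers. Lemma 2 is the new step. Its closest relative is [5, Lemma 2], which says that a point has the least possible representation cost only when it or its negative is in the dictionary. Lemma 3 is a coupon-collector estimate by the standard method of multiplicative drift [6].

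**Lemma 1.** *Suppose $\mu\le\lambda$. For all $S$ and $i$, every solution of (1) satisfies $|\langle\mathbf x_j,\mathbf r\rangle|\le\lambda$ and $c_j=0$ for all $j\notin S_{\ell(i)}$.*

*Proof.* Let $\mathbf r'$ be the residual when $S$ is replaced by $S\cap S_{\ell(i)}$. It lies in $\mathcal S_{\ell(i)}$, so (3) and (4) give

$$|\langle\mathbf x_j,\mathbf r'\rangle|\le\lambda\|\mathbf r'\|\le\lambda\qquad(j\notin S_{\ell(i)}).$$

Thus $\mathbf r'\in P$. As $\mathbf r'$ is the closest point to $\mathbf x_i$ in a set containing $P$, we get $\mathbf r=\mathbf r'$. If $\mathbf c\ne\mathbf 0$, then $\|\mathbf r\|<1$ by (4). The last displayed inequality is then strict, which forces $c_j=0$. □

**Lemma 2.** *Under the assumptions of Theorem 1, an iteration that draws $i\notin S$ adds a new element of $S_{\ell(i)}$ to $S$.*

*Proof.* We have $|\langle\mathbf x_j,\mathbf x_i\rangle|<1$ for all $j\ne i$. Within a class this holds because $d\ge2$ and $\check r>0$, and across classes because $\mu<1$. So $\lambda'\mathbf x_i\in P$ for some $\lambda'\in(\lambda,1]$. Since $\mathbf r$ is the closest point of $P$ to $\mathbf x_i$,

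$$\langle\mathbf x_i,\mathbf r\rangle\ \ge\ 1-\|\mathbf x_i-\mathbf r\|\ \ge\ 1-\|\mathbf x_i-\lambda'\mathbf x_i\|\ =\ \lambda'\ >\ \lambda.\tag{6}$$

The maximizer $j$ therefore passes the test in line 6. It lies outside $S=S\setminus\{i\}$ because $\mathbf r\in P$, and it lies in $S_{\ell(i)}$ by Lemma 1. □

**Lemma 3.** *Let $N\ge2dL$ and let $T$ satisfy (5). Let $0=K_0,K_1,\dots,K_T$ be random, with increments in $\{0,1\}$. Suppose that, given the history up to time $t$, the next increment is $1$ with probability at least $(n-K_t)/N$. Then $\mathbb P\{K_T\le d\}\le\delta/L$.*

*Proof.* Put

$$w(k)=\prod_{j=k}^{d}\frac{4d-2j}{3d-2j}\ \ge1\quad(0\le k\le d),\qquad w(k)=0\quad(k>d).$$

From a state $k\le d$, an increase has probability at least $(2d-k)/(2dL)$, because $n\ge2d$. It reduces $w$ by at least the fraction $d/(4d-2k)$. The product of these two numbers is $1/(4L)$. Hence $\mathbb E\,w(K_{t+1})\le(1-\frac1{4L})\,\mathbb E\,w(K_t)$, and

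$$\mathbb P\{K_T\le d\}\le\mathbb E\,w(K_T)\le w(0)\,e^{-T/(4L)}.$$

Pairing the factors $j$ and $d-j$ gives

$$w(0)^2=\prod_{j=0}^d\frac{8d^2+4j(d-j)}{3d^2+4j(d-j)}\le(8/3)^{d+1}\le4e^d.$$

The probability is thus at most $2e^{d/2-T/(4L)}\le\delta/L$. □

### Proof of Theorem 1

*Proof.* By Lemma 2, the size of $S\cap S_\ell$ after $t$ iterations satisfies the hypothesis of Lemma 3. So with probability at least $1-\delta$, every class ends with at least $d+1$ selected points. Each $i$ then has $d$ selected classmates other than itself. By (2), one of them satisfies $|\langle\mathbf x_j,\mathbf x_i\rangle|\ge\check r>\lambda$. Hence $\mathbf x_i\notin P$, and column $i$ is nonzero. By Lemma 1 it is supported in $S_{\ell(i)}$. □

This last use of the inradius follows [1, (32)]. We need $d+1$ points rather than the $d$ used there, because a selected point may not represent itself.

## Section C: Random data model

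In the semi-random model the points are independent, and each is uniform on the unit sphere of its subspace. Let $\rho=n/d$. For orthogonal subspaces, Theorem 2 of [1] asserts SDP with probability at least $1-\delta-Le^{-d\sqrt\rho}$ whenever $4<\log\rho<4d$ and $\lambda<\frac18\sqrt{(\log\rho)/d}$. For $L=2$, the least number of iterations allowed in either theorem of [1] is

$$T_0=\lceil4d+8\log(4/\delta)\rceil .$$

The following parameters meet these hypotheses for $d\ge5$, so no change of selection rule can repair that assertion.

**Proposition 2.** *Take two orthogonal subspaces, $\rho=\lceil e^d\rceil$, $\lambda=1/10$ and a fixed $\delta$. As $d\to\infty$, the probability that some $S$ with $|S|\le T_0$ yields SDP tends to $0$.*

*Proof.* Call $j\ne i$ a *neighbor* of $i$ if $|\langle\mathbf x_i,\mathbf x_j\rangle|>\lambda$. Column $i$ is nonzero exactly when $i$ has a neighbor in $S$. So SDP requires a point of the first class with at least $n/T_0$ neighbors.

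The number of neighbors of a given point is binomial with parameters $n-1$ and some $p$. Two points of one class satisfy $\mathbb E\langle\mathbf x_i,\mathbf x_j\rangle^4=3/(d(d+2))$, so $p\le3/(\lambda^4d^2)\le1/(2T_0)$ for large $d$. By Hoeffding's inequality and a union bound, the required point exists with probability at most $n\exp(-n/(2T_0^2))$. This tends to $0$, since $n\ge e^d$ and $T_0=O(d)$. □

## Section D: Random sampling case

With coherence as in (3), our argument gives Proposition 3 of [1] without any added hypothesis on $d$ or $N$.

**Proposition 3.** *Let $d\ge1$ and assume (5). If $S$ is a uniformly random $T$-element subset of $[N]$, then the solutions of (1) have SDP with probability at least $1-\delta$.*

*Proof.* Here $N\ge T\ge2dL$. Reveal $S$ in random order. If $k$ of the first $t$ indices lie in $S_\ell$, the next one does so with probability $(n-k)/(N-t)\ge(n-k)/N$. So Lemma 3 applies, and we finish as in the proof of Theorem 1. □

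## Section E: The printed statement

### Counterexamples

Table 1 lists the four points on which Theorem 1 restricts or interprets the statement in [1].

Table 1: What happens when a condition is dropped.

| Condition in Theorem 1 | Alternative | Failure | Example |
|---|---|---|---|
| $d\ge2$ | $d=1$ | zero column, under either rule | 1 |
| $N\ge2dL$ | $n=d$ or $n=d+1$ | zero column, under either rule | 2 |
| line 5 allows $j=i$ | printed rule | zero column, even with $d\ge2$ and $T\le N$ | 3 |
| coherence as in (3) | inner products of data points only | support in the wrong class | 4 |

In Examples 1–3 we describe one class in $\mathbb R^d$ and choose $0<\lambda<\check r$. We then form two classes in $\mathbb R^{2d}$ by the maps $\mathbf x\mapsto(\mathbf x,\mathbf 0)$ and $\mathbf x\mapsto(\lambda\mathbf x,\sqrt{1-\lambda^2}\,\mathbf x)$. This preserves $\check r$ and gives $\mu=\lambda$. The largest inner product between points of different classes is also $\lambda$, so these examples apply under either meaning of coherence. By Lemma 1 the classes do not interact, and we follow only the first. We run $T_0$ iterations.

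**Example 1 (lines).** Let $d=1$, take $n$ copies of a unit vector $\mathbf x$, and let $\lambda=1/2<\check r=1$. Once a single index $j$ has been selected, each draw $i\ne j$ has residual $\lambda\mathbf x$ and adds nothing. Unless $j$ is drawn later, column $j$ is zero. If no index is selected, all columns of the class are zero. Under either rule, SDP thus fails with probability at least $1-T_0/N$, which tends to $1$ as $N\to\infty$.

**Example 2 (small classes).** If the class is an orthonormal basis, then $\check r=d^{-1/2}$ and every column is zero.

Requiring $n>d$ is not enough either. Let $d=2m-1$ with $m\ge2$. Take orthonormal vectors $\mathbf y_1,\dots,\mathbf y_m$, and let $\mathbf z_1,\dots,\mathbf z_m$ be the unit vertices of a regular simplex in their orthogonal complement. The $d+1$ points

$$\mathbf x_k^\pm=\sqrt{1-\varepsilon^2}\,\mathbf y_k\pm\varepsilon\mathbf z_k$$

form $m$ pairs. The vectors $\mathbf y_k\pm\mathbf z_k$ satisfy only one linear relation, and it involves all of them. So any $d$ of them are independent. For small $\varepsilon$, our points are their images under a linear map with least singular value $\varepsilon$. Hence $\check r\ge\kappa\varepsilon$, where $\kappa>0$ depends only on $m$. Take $\lambda=\kappa\varepsilon/2$, with $\varepsilon$ so small that $2\varepsilon^2\le\lambda$.

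Represent a drawn point using only its partner, if the partner is selected, and by zero otherwise. The residual is $\mathbf x_k^\pm-c\,\mathbf x_k^\mp$ with $|c|\le1$. Its inner products with the other pairs are at most $2\varepsilon^2\le\lambda$ in absolute value. It is therefore the residual of (1), and no other pair passes the test in line 6.

So a pair that is never drawn is never selected, and its columns are zero. For a fixed pair this has probability $(1-1/(d+1))^{T_0}$, which tends to $e^{-4}$ as $d\to\infty$. This exceeds $\delta=1/100$.

**Example 3 (the printed rule).** Let $q\ge5$ be prime and $d=5q+1$. Index the standard basis of $\mathbb R^d$ by $0$ and the elements of $\{1,\dots,5\}\times\mathbb F_q$. For each of the $q^3$ polynomials $f$ over $\mathbb F_q$ of degree at most two, put

$$G_f=\{(s,f(s)):1\le s\le5\},\qquad\mathbf u_f=\frac1{\sqrt{105}}\Big(10\,\mathbf e_0+\sum_{a\in G_f}\mathbf e_a\Big).$$

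These sets form the familiar polynomial design [7], with $|G_f\cap G_g|\le2$ for $f\ne g$. Let $\mathbf s_f$ be the vector equal to $+1$ on $\{0\}\cup G_f$ and $-1$ elsewhere.

Choose unit vectors $\mathbf x_f$ close to $\mathbf u_f$ whose coordinates are nonzero and have signs $\mathbf s_f$. The class consists of these vectors and the $d$ basis vectors. Each $\mathbf x_f$ ranges over a nonempty open subset of the sphere. Choosing them in turn outside finitely many hyperplanes makes every $d$ points independent, so $\check r>0$. For small enough perturbations, and all $f\ne g$,

$$|\langle\mathbf x_g,\mathbf x_f\rangle|<\mathbf x_f(0),\qquad\sum_{a\ne0}|\mathbf x_f(a)|<\tfrac12<\mathbf x_f(0),\qquad|\langle\mathbf x_g,\mathbf s_f\rangle|<1.\tag{7}$$

Indeed, for the unperturbed vectors these follow from $102/105<10/\sqrt{105}$, from $5/\sqrt{105}<1/2<10/\sqrt{105}$, and from $9/\sqrt{105}<1$. Choose $0<\lambda<\check r$ with $2\lambda\le|\mathbf x_f(a)|$ for all $f$ and $a$.

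Let $J$ be the set of selected points of the class. Suppose that $J$ is empty or is a set of basis vectors containing $\mathbf e_0$. We claim that, under the printed rule, drawing any $\mathbf x_f$ preserves this property. The residual is the projection of $\mathbf x_f$ onto a box:

$$\mathbf r(a)=\lambda\,\mathbf s_f(a)\ \text{ if }\mathbf e_a\in J,\qquad\mathbf r(a)=\mathbf x_f(a)\ \text{ otherwise}.$$

There are three cases.

- If $J$ is empty, then $\mathbf r=\mathbf x_f$, and (7) shows that $\mathbf e_0$ is selected.
- If $J$ contains $\mathbf e_0$ but is not the whole basis, then $\|\mathbf r\|_\infty\ge2\lambda$. By (7), $|\langle\mathbf x_g,\mathbf r\rangle|<\lambda+\frac12\|\mathbf r\|_\infty\le\|\mathbf r\|_\infty$. So a basis vector is selected.
- If $J$ is the whole basis, then $\mathbf r=\lambda\mathbf s_f$. By (7), no candidate passes the test.

This proves the claim. Unless one of the $d$ basis vectors is drawn, only basis vectors are selected from the class, and the column of $\mathbf e_0$ is zero. SDP therefore fails with probability at least $1-T_0d/N$. For fixed $\delta$ we have $T_0d=O(q^2)$ and $N>2q^3$, so the failure probability tends to $1$.

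**Example 4 (coherence between data points only).** Let $\mu_0$ be the largest absolute inner product between data points of different classes. We show that $\mu_0$ cannot replace $\mu$ in Theorem 1.

In $\mathbb R^4$, let the first class consist of $\mathbf x(\theta)=(\cos\theta,\sin\theta,0,0)$ for $\theta=-10\varepsilon,\,6\varepsilon,\,8\varepsilon,\,10\varepsilon$. Put $\mathbf y=(0,1,\sqrt{120},0)/11$. Let the second class consist of four unit vectors spaced by $45^\circ$, starting at $\mathbf y$, in the plane spanned by $\mathbf y$ and $(0,0,0,1)$. Then $d=2$ and $N=2dL$. For small $\varepsilon$,

$$\mu_0=\tfrac1{11}\sin10\varepsilon\ \le\ \lambda:=\tfrac{10}{11}\varepsilon\ <\ \sin\varepsilon=\check r .$$

No two points are parallel, so (6) shows that each draw outside $S$ enlarges $S$. Thus $S=[N]$ with probability tending to $1$ as $T\to\infty$.

Suppose that $S=[N]$ and that the column of $\mathbf x(-10\varepsilon)$ is supported in its own class. Its residual is then that of the problem restricted to this class, namely

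$$\mathbf r=\mathbf x(-10\varepsilon)-(\cos16\varepsilon-\lambda)\,\mathbf x(6\varepsilon).$$

To check optimality, note that $\langle\mathbf x(\theta),\mathbf r\rangle=\lambda\cos(\theta-6\varepsilon)-\sin(16\varepsilon)\sin(\theta-6\varepsilon)$. This equals $\lambda$ at $6\varepsilon$ and lies in $[0,\lambda]$ at $8\varepsilon$ and $10\varepsilon$. But $|\langle\mathbf y,\mathbf r\rangle|=\frac{16}{11}\varepsilon+O(\varepsilon^2)>\lambda$, which contradicts $\mathbf r\in P$.

### What the printed rule does guarantee

**Proposition 4.** *Let $n>d\ge1$ and $0<\mu\le\lambda<\check r$. Under the printed rule, every column is supported in its own class. With probability at least $1-Le^{-T/L}$, at most $d$ columns in each class are zero. With probability at least $1-Ne^{-T/N}$, SDP holds.*

*Proof.* The first claim is Lemma 1. Define neighbors as in Proposition 2. By (3), neighbors are classmates. By (2), at most $d-1$ of the other points in the class of $i$ fail to be neighbors of $i$. Since $n>d$, every point has a neighbor.

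If a drawn index $i$ has no selected neighbor, then $\mathbf r=\mathbf x_i$, and the printed rule selects one. So every drawn index ends with a nonzero column. All indices are drawn with probability at least $1-Ne^{-T/N}$, which gives the last claim.

Every class receives a draw with probability at least $1-Le^{-T/L}$. Each class then contains a selected index $j$. Only $j$ and its at most $d-1$ other non-neighbors in the class can have zero columns. □

Thus, for $n>d$ and the number of iterations stated in [1], the printed rule satisfies both conditions of SDP on all but at most $dL$ columns, with probability at least $1-\delta$.

## References

[1] S. Matsushima and M. Brbić. Selective sampling-based scalable sparse subspace clustering. In *Advances in Neural Information Processing Systems 32*, pages 12416–12425, 2019. Lemma, proposition and equation numbers refer to the appendices.

[2] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *The Annals of Statistics*, 40(4):2195–2238, 2012.

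[3] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *Journal of Machine Learning Research*, 17, 2016. arXiv:1309.1233.

[4] R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *The Annals of Statistics*, 40(2):1198–1232, 2012.

[5] C. You, C. Li, D. P. Robinson, and R. Vidal. Self-representation based unsupervised exemplar selection in a union of subspaces. arXiv:2006.04246, 2020.

[6] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.

[7] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2):149–167, 1994.
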